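# The statistical cost of positive semidefinite covariance surrogates in Gaussian graphical models with measurement error

Claude

*Autonomous unpublished manuscript*

## Public summary

- Under additive Gaussian error and in high dimension, we find the exact asymptotic minimax error of a single entry of a positive semidefinite covariance estimate. The maximum-norm projection attains it.
- Under the same error, with bounded degree and dimension proportional to sample size, we find the smallest variance inflation compatible with asymptotic unbiasedness.
- For general independent entrywise errors and sufficiently large dimension, positivity makes one sparse contrast as hard to estimate as all of them together.

**Abstract:** Many methods for corrupted data first replace the unbiased covariance estimate by a positive semidefinite (PSD) matrix. We determine what this costs for a fixed entry or sparse contrast, when the $n$ clean observations are $p$-variate Gaussian with covariance spectrum in $[a,b]$. Suppose first that the errors are additive $N(0,\sigma^2)$ with $\sigma$ known. If $p/n$ grows faster than every power of $\log p$ and $\log p\le n^{1/5}$, the minimax root mean squared error of an entry, over all PSD estimators, is asymptotic to
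$$\Big(\sqrt{(a+\sigma^2)(b+\sigma^2)}-\sqrt{ab}\Big)\sqrt{2\log(p/n)/n},$$
and the nearest PSD matrix in maximum norm attains it. If $p/n\to\gamma$ and the graph has bounded degree, we find the optimal worst-case variance inflation of asymptotically unbiased PSD estimators. It is finite exactly when $\gamma<4a^2/\sigma^4$. Finally, suppose that $a<1<b$ and $n\min(s,n)\le p^{1-\delta}$. For every independent entrywise corruption that loses information, PSD estimators have worst-case error at least of order $\min\{1,\sqrt{s\log p/n}\}$ for a single $s$-sparse contrast. This order is attained for sub-Gaussian additive errors and for bounded multiplicative errors with nonzero mean, including missing data. Without the PSD constraint the rate in these models is $n^{-1/2}$.

**Keywords:** Gaussian graphical model; measurement error; positive semidefinite projection; minimax risk; efficiency bound

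## 1 Introduction

Gaussian graphical models describe conditional dependence among many variables, and their standard estimators [2–4] use the data through the sample covariance matrix. When measurements are noisy or incomplete, this matrix is biased. The bias is easy to remove, but in high dimension the corrected matrix has negative eigenvalues.

Existing methods fall roughly into two classes. The first keeps the indefinite matrix and changes the optimization problem, as in Refs. [5–7]. The second replaces it by a positive semidefinite (PSD) surrogate and then proceeds as with clean data. Ref. [8] introduced the nearest PSD matrix in maximum norm for this purpose. Wang [1] combined that projection with the method of Ref. [4] to obtain the graphical model estimator COCOISEE. Imputation and denoising also belong to the second class, because the Gram matrix of any completed data set is PSD.

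The usual justification of the second class is that projection at most doubles the maximum entrywise error (Eq. (11) of Ref. [1]). However, that error already contains a factor $\sqrt{\log p}$. The bound does not say whether a given covariance keeps its root-$n$ accuracy, or whether a confidence interval can be centered at it. Nor does it say whether a better surrogate exists.

Ref. [7] observed in simulations that projection loses accuracy, and attributed this to shrinkage of the off-diagonal entries. Ref. [9] obtained minimax rates in matrix norms under missing data, but in any matrix norm the PSD constraint costs at most a factor of two. Ref. [10] located the ratio $p/n$ at which the corrected matrix becomes indefinite under missing data. The conflict between unbiasedness and nonnegativity is classical for scalar parameters [11, 12]. To our knowledge, the entrywise cost of positivity in high dimension has not been determined.

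In this work, we prove lower bounds that hold for all PSD surrogates, together with matching upper bounds. For additive Gaussian errors and large $p/n$, Theorem 1 gives the exact minimax constant and shows that the projection of Refs. [1, 8] attains it. For the same errors, bounded degree and $p/n\to\gamma$, Theorem 2 gives an exact efficiency bound with two phase transitions. Theorem 3 treats sparse contrasts and general entrywise errors when $p$ is polynomially larger than $n\min(s,n)$.

Several ingredients come from earlier work. The lower bounds of Theorems 1 and 3 combine Gebelein's maximal correlation inequality [13] with norm bounds for random kernel matrices, which are close to those of Refs. [14, 15]. Norms of thresholded sample covariance matrices were studied in Ref. [16]. Algorithm 1 combines nonlinear transformation of eigenvalues [17] with orthogonalization and sample splitting [18]. The second-moment calculation in Theorem 3 is of the kind used in Ref. [19].

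Section 2 describes the model and the estimators. Section 3 states the results, Section 4 evaluates the constants, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms, and $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$. For vectors, $\|\cdot\|$ is the Euclidean norm. For random variables and vectors, $\|\xi\|_{L^2}^2=\mathbb E\|\xi\|^2$. The Marchenko–Pastur law with ratio $\gamma$ is $\mu_\gamma$. It has mean $1$, variance $\gamma$ and upper edge $\lambda_+=(1+\sqrt\gamma)^2$. Limits are taken as $n\to\infty$. Constants $C$ may depend on fixed parameters but not on $n$, $p$, $s$ or $\Sigma$.

## 2 Positive semidefinite surrogates under measurement errors

### 2.1 Model setting

The unobserved matrix $X\in\mathbb R^{n\times p}$ has independent $N(0,\Sigma)$ rows, and we observe a corrupted version $Z$. Fix $0<a<b$ and define
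$$\mathcal S=\{\Sigma: aI\preceq\Sigma\preceq bI\},$$
$$\mathcal G_K=\{\Sigma\in\mathcal S:\text{ each row of }\Sigma^{-1}\text{ has at most }K\text{ nonzero off-diagonal entries}\}.$$
With $a=1/M$ and $b=M$, $\mathcal G_K$ is the class of graphical models in Ref. [1].

A *PSD surrogate* is any PSD $p\times p$ matrix $F$ computed from $Z$ and independent randomization. It may use the error mechanism and the class, and its running time is unrestricted. Examples are projections, posterior means of $\Sigma$, and Gram matrices averaged over multiple imputations.

For a class $\mathcal C$, put
$$R_s(F;\mathcal C)=\sup_{\Sigma\in\mathcal C}\ \sup_{u,v}\ \big\|u^{\mathrm T}(F-\Sigma)v\big\|_{L^2},\tag{1}$$
where $u$ and $v$ range over unit vectors with at most $s$ nonzero coordinates. The suprema are outside the expectation. Thus Eq. (1) is the error for one contrast that is fixed in advance but unknown to the maker of $F$. In particular, $R_1$ is the error for one entry.

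### 2.2 Two surrogates

Let $\hat\Sigma$ be the usual unbiased estimate [5]. For additive errors of variance $\sigma^2$, it is $Z^{\mathrm T}Z/n-\sigma^2I$. For multiplicative errors distributed as $w$, it divides the off-diagonal entries of $Z^{\mathrm T}Z/n$ by $(\mathbb Ew)^2$ and the diagonal entries by $\mathbb Ew^2$. The first surrogate is the projection of Refs. [1, 8]:
$$\tilde\Sigma\in\operatorname*{argmin}_{F\succeq0}\|F-\hat\Sigma\|_{\max}.\tag{2}$$

The second is designed for additive Gaussian errors with $p/n\to\gamma$. Put $\rho=a/(a+\sigma^2)$. Call a polynomial $\psi$ *admissible* if
$$\int\psi\,d\mu_\gamma=\int\lambda\psi\,d\mu_\gamma=0,\qquad \lambda-1+\rho+\psi(\lambda)>0\ \text{ on }\operatorname{supp}\mu_\gamma.\tag{3}$$
Algorithm 1 uses such a polynomial to add to the unbiased estimate a matrix that removes the negative eigenvalues and acts on each entry like centered noise.

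**Algorithm 1.** Asymptotically unbiased PSD surrogate.

**Input:** $Z$, $\sigma^2$, $a$, $b$, $K$ and an admissible $\psi$.

1. Compute the unbiased estimate $\hat\Sigma^{(1)}$ from the first $n_1=\lfloor n^{9/10}\rfloor$ rows. Let $\Sigma^0$ be a nearest point of $\mathcal G_K$ in maximum norm, and put $P=\Sigma^0+\sigma^2I$.
2. Let $S$ be the sample second-moment matrix of the other $n_2=n-n_1$ rows. Put $W=P^{-1/2}SP^{-1/2}$.
3. Let $\psi_n$ be $\psi$ minus its $L^2(\mu_{p/n_2})$ projection on $\operatorname{span}\{1,\lambda\}$. Put $\Psi(W)=\psi_n(W)-p^{-1}\operatorname{tr}\psi_n(W)\,I$.
4. Compute $F^0=S-\sigma^2I+P^{1/2}\Psi(W)P^{1/2}$.

**Output:** $F^\psi=F^0$ if $F^0\succeq0$, and $F^\psi=aI$ otherwise.

## 3 Theoretical properties

### 3.1 Technical conditions

**Condition 1.** (Gaussian errors) $Z=X+A$, where $A$ is independent of $X$ and has i.i.d. $N(0,\sigma^2)$ entries, with $\sigma>0$ fixed and known.

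**Condition 2.** (High dimension) $\log(p/n)/\log\log p\to\infty$ and $\log p\le n^{1/5}$.

**Condition 3.** (Proportional dimension) $p/n\to\gamma\in(0,\infty)$.

**Condition 4.** (General errors) The entries of $X$ pass independently through one fixed Markov kernel. If $x\sim N(0,1)$ has output $z$, then $\rho_0=\mathbb E[\mathbb E(x\mid z)^2]<1$.

**Condition 5.** (Standard errors) The errors are i.i.d., independent of $X$, and have a fixed known law. They are either additive, centered and sub-Gaussian, or multiplicative and bounded with nonzero mean.

Condition 2 holds when $p=n^\alpha$ for any fixed $\alpha>1$. Condition 4 says only that the clean value is not a function of the recorded one. It covers additive Gaussian noise, log-normal multiplicative noise, missing data and quantization. Condition 5 includes entries missing completely at random. Each theorem uses only some of these conditions.

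### 3.2 Main results

**Theorem 1.** Assume Conditions 1 and 2, let $K\ge1$, and put
$$\kappa=\sqrt{(a+\sigma^2)(b+\sigma^2)}-\sqrt{ab}.$$
For both $\mathcal C=\mathcal G_K$ and $\mathcal C=\mathcal S$,
$$\inf_{F\succeq0}R_1(F;\mathcal C)=(\kappa+o(1))\sqrt{\frac{2\log(p/n)}{n}},\tag{4}$$
and $R_1(\tilde\Sigma;\mathcal C)$ has the same asymptotic value.

By comparison, $R_1(\hat\Sigma;\mathcal S)\le(b+\sigma^2)\sqrt{2/n}$ for every $p$. With clean data, the sample covariance matrix is PSD and has risk $O(n^{-1/2})$. The logarithm therefore comes from measurement error and positivity together. The lower bound uses only graphs with at most one edge, while the projection attains it without sparsity and without knowing $a$ or $b$.

For the proportional regime, write $\Gamma=\Sigma+\sigma^2I$, so that $\operatorname{Var}\hat\Sigma_{ij}=(\Gamma_{ii}\Gamma_{jj}+\Gamma_{ij}^2)/n$. Call a sequence of surrogates *asymptotically unbiased* if
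$$\sup_{\Sigma\in\mathcal G_K}\max_{i,j}\sqrt n\,|\mathbb EF_{ij}-\Sigma_{ij}|\to0.$$
Define its variance inflation by
$$\operatorname{Infl}(F)=\limsup_{n\to\infty}\ \sup_{\Sigma\in\mathcal G_K}\max_{i,j}\frac{\mathbb E(F_{ij}-\Sigma_{ij})^2}{\operatorname{Var}\hat\Sigma_{ij}}.$$
With the convention $\inf\emptyset=\infty$, put
$$V(\gamma)=\inf\Big\{\frac{\int\varphi^2d\mu_\gamma-\rho^2}{\gamma}:\ \varphi\ge0,\ \int\varphi\,d\mu_\gamma=\rho,\ \int\lambda\varphi\,d\mu_\gamma=\rho+\gamma\Big\},\tag{5}$$
$$\gamma_1=\Big(1-\frac{\sigma}{\sqrt{a+\sigma^2}}\Big)^2,\qquad\gamma_2=\frac{4a^2}{\sigma^4}.$$

**Theorem 2.** Assume Conditions 1 and 3, and fix $K\ge1$.

(a) $V(\gamma)=1$ for $\gamma\le\gamma_1$, $1<V(\gamma)<\infty$ for $\gamma_1<\gamma<\gamma_2$, and $V(\gamma)=\infty$ for $\gamma\ge\gamma_2$. When $\gamma<\gamma_2$, the infimum in Eq. (5) is attained by a function of the form $\alpha(\lambda-t)_+$.

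(b) Every asymptotically unbiased PSD surrogate satisfies $\operatorname{Infl}(F)\ge V(\gamma)$.

(c) If $\gamma<\gamma_2$ and $\eta>0$, there is an admissible $\psi$ with $V_\psi:=1+\gamma^{-1}\int\psi^2d\mu_\gamma\le V(\gamma)+\eta$. The surrogate $F^\psi$ is asymptotically unbiased, $\operatorname{Infl}(F^\psi)=V_\psi$, and
$$(F^\psi_{ij}-\Sigma_{ij})\big/(\operatorname{Var}\hat\Sigma_{ij})^{1/2}\to N(0,V_\psi)$$
in distribution, uniformly over $\Sigma\in\mathcal G_K$ and $i,j$.

Up to $\gamma_1$, positivity is asymptotically free. This point is the additive-error analogue of the threshold in Ref. [10]. Between the two thresholds, normal confidence intervals can still be centered at the entries of a PSD matrix, with standard errors multiplied by $\sqrt{V_\psi}$. From $\gamma_2$ on, no PSD surrogate has both bias $o(n^{-1/2})$ and mean squared error $O(1/n)$ over the class.

**Theorem 3.** Let $a<1<b$, $1\le s\le p$, and $r_n=\min\{1,\sqrt{s\log p/n}\}$. Assume that $n\min(s,n)\le p^{1-\delta}$ for a fixed $\delta\in(0,1)$.

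(a) Under Condition 4, there is $c>0$, depending only on $a,b,\delta,\rho_0$, such that for all large $n$,
$$\inf_{F\succeq0}R_s(F;\mathcal G_{2s-1})\ge c\,r_n.$$

(b) Under Condition 5, $\inf_{F\succeq0}R_s(F;\mathcal S)\le Cr_n$ and $R_s(\hat\Sigma;\mathcal S)\le Cn^{-1/2}$.

The PSD estimator in part (b) has error $O(r_n)$ for all $s$-sparse contrasts simultaneously. Part (a) shows that no PSD surrogate has a better worst-case rate for just one of them.

## 4 Numerical illustration

Table 1 evaluates the formulas of Section 3. No simulation is involved.

**Table 1.** Constants for $a=1$ and $b=4$.

| $\sigma$ | $\gamma_1$ | $\gamma_2$ | $\kappa$ |
|---|---|---|---|
| 0.20 | 0.646 | 2500 | 0.050 |
| 0.50 | 0.306 | 64 | 0.305 |
| 0.75 | 0.160 | 12.64 | 0.670 |
| 1.00 | 0.086 | 4 | 1.162 |
| 1.25 | 0.048 | 1.64 | 1.775 |

The first noise level is that of Ref. [1], and the last three are those of Ref. [8]. For small errors the two thresholds are far apart. Asymptotically unbiased PSD estimation then remains possible long after $\hat\Sigma$ has become indefinite.

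## 5 Conclusions

For additive Gaussian errors, we have found the exact entrywise cost of positivity under Condition 2, and the exact efficiency bound for bounded-degree graphs under Condition 3. For the standard error models that lose information, we have found the minimax rate for sparse contrasts when $n\min(s,n)\le p^{1-\delta}$.

These results concern one matrix that must serve every contrast. They do not restrict estimators built for a known target, and they do not contradict maximum-norm guarantees for graph recovery. Three questions remain open: exact constants for other error laws, the case where $p/n$ diverges too slowly for Condition 2, and sparse contrasts for smaller $p$.

## Appendix

We use Bernstein's inequality, Gaussian concentration, and the following published facts.

**(F1)** [20] For symmetric $d\times d$ matrices $H_l$ and i.i.d. standard normal or Rademacher variables $\xi_l$, we have $\mathbb E\|\sum\xi_lH_l\|^2\le C\log(2d)\|\sum H_l^2\|$.

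**(F2)** [21] Let $g,g'$ be independent standard Gaussian vectors, and let $\Phi$ be a locally Lipschitz map of polynomial growth into a finite-dimensional normed space. Then $\mathbb E\|\Phi(g)-\mathbb E\Phi(g)\|^2\le(\pi/2)^2\,\mathbb E\|d\Phi(g)[g']\|^2$.

**(F3)** [22] Let $x,x'$ be jointly Gaussian standard vectors whose cross-covariance has norm $\theta$, and let $\Pi_l$ project on the $l$th Hermite chaos. Then
$$|\operatorname{Cov}(f(x),g(x'))|\le\sum_{l\ge1}\theta^l\|\Pi_lf\|_{L^2}\|\Pi_lg\|_{L^2}.$$
For $q\ge2$, the Ornstein–Uhlenbeck operator with correlation $(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$.

**(F4)** [23, 24] The nonzero singular values of an $n\times d$ standard Gaussian matrix lie in $[|\sqrt n-\sqrt d|-t,\ \sqrt n+\sqrt d+t]$ with probability at least $1-2e^{-ct^2}$. Let $W_0$ be the sample second-moment matrix of $n$ standard Gaussian vectors in $\mathbb R^p$, with $p/n\to\gamma$. Then $p^{-1}\mathbb E\operatorname{tr}f(W_0)\to\int f\,d\mu_\gamma$ for continuous $f$ of polynomial growth. For a polynomial $f$, this expectation is $\int f\,d\mu_{p/n}+O(1/n)$.

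**(F5)** [25] On the unit sphere of $\mathbb R^n$, averaging over the points at inner product $x$ multiplies spherical harmonics of degree $l$ by $P_l(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,w)^l$. Here $w$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Hence $P_1(x)=x$, and $|P_l(x)|\le x^2+1/(n-1)$ for $l\ge2$.

The first lemma limits how strongly a PSD matrix can correlate with a kernel.

**Lemma A.1.** Let $(z_i)_{i\le m}$ and $(z'_j)_{j\le m}$ be two independent i.i.d. samples. Let $k(z,z')$ be a square-integrable $N\times N$ matrix kernel such that
$$|\mathbb E f(z_1)^{\mathrm T}k(z_1,z_1')g(z_1')|\le\Lambda\|f\|_{L^2}\|g\|_{L^2}$$
for all $\mathbb R^N$-valued $f,g$. Put
$$B=\mathbb E\max_i\frac1m\sum_j\|k(z_i,z'_j)\|^2+\mathbb E\max_j\mathbb E_z\|k(z,z'_j)\|^2.$$
Let $F$ be a random PSD matrix of order $2mN$. Suppose that its first $mN$ diagonal entries have $L^2$ norm at most $A_1$, and the others at most $A_2$. Split its upper right quarter into $N\times N$ blocks $F_{[ij]}$. Then
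$$\frac1{m^2}\sum_{i,j}\mathbb E\langle F_{[ij]},k(z_i,z'_j)\rangle\le N\sqrt{A_1A_2}\,\Big(\Lambda+C\sqrt{B\log(2mN)/m}\Big).\tag{A1}$$

**Proof.** Let $\mathcal K$ be the block matrix $(k(z_i,z'_j))$, and put $\ell=\log(2mN)$. Write $F=\binom U{U'}\binom U{U'}^{\mathrm T}$. Then $\langle UU'^{\mathrm T},\mathcal K\rangle\le\|U\|_F\|U'\|_F\|\mathcal K\|$. Since $\|U\|_F^2$ and $\|U'\|_F^2$ are sums of diagonal entries of $F$, Hölder's inequality bounds the expectation by $mN\sqrt{A_1A_2}\,(\mathbb E\|\mathcal K\|^2)^{1/2}$.

To bound $\mathcal K$ we use Rudelson's argument [26]. Let $T_1,\dots,T_m$ be independent integrable PSD operators of rank at most $N$ on a Hilbert space, and put $y^2=\mathbb E\|\sum T_i\|$. Apply symmetrization, then (F1) on the span of their ranges, and then $\|\sum T_i^2\|\le\max_i\|T_i\|\,\|\sum T_i\|$. This gives $y^2\le\|\sum\mathbb ET_i\|+Cy(\ell\,\mathbb E\max_i\|T_i\|)^{1/2}$. Hence
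$$y\le\Big\|\sum\mathbb ET_i\Big\|^{1/2}+C\big(\ell\,\mathbb E\max_i\|T_i\|\big)^{1/2}.\tag{A2}$$

Define $J_j:\mathbb R^N\to L^2(z;\mathbb R^N)$ by $J_ju=k(\cdot,z'_j)u$, and let $J=(J_1,\dots,J_m)$. Let $\mathcal K_i$ be the $i$th block row of $\mathcal K$. Given $(z'_j)$, the operators $\mathcal K_i^{\mathrm T}\mathcal K_i$ are independent with mean $J^*J$. Thus (A2) and Minkowski's inequality give
$$(\mathbb E\|\mathcal K\|^2)^{1/2}\le(m\,\mathbb E\|J\|^2)^{1/2}+C\sqrt{\ell mB}.$$
Moreover, $\|J\|^2=\|\sum_jJ_jJ_j^*\|$. The mean of $J_jJ_j^*$ is the integral operator of $k$ times its adjoint, and so has norm at most $\Lambda^2$. A second use of (A2) gives $(\mathbb E\|J\|^2)^{1/2}\le\sqrt m\,\Lambda+C\sqrt{\ell B}$. This proves (A1). ∎

**Proof of Theorem 1.** Write $\gamma_n=p/n$. By Condition 2, every fixed positive power of $\gamma_n$ dominates every fixed power of $\log p$. It suffices to prove the lower bound over $\mathcal G_1$ and the upper bound over $\mathcal S$.

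**Step 1: Alternatives for the lower bound.** Fix $a<a'<b'<b$ and $\delta\in(0,1)$. Put
$$\xi=\delta/5,\quad m=\lfloor p/2\rfloor,\quad\tau=\sqrt{(a'+\sigma^2)(b'+\sigma^2)},\quad r=(1-\delta)\sqrt{2\log\gamma_n/n}.$$
Under the null law $\mathbb P_0$, $\Sigma$ is diagonal with $m$ entries $a'$ followed by entries $b'$. Let $z_1,\dots,z_m,z'_1,\dots,z'_m\in\mathbb R^n$ be the first $2m$ columns of $Z$, standardized.

The alternative $(i,j,\pm)$ sets the covariance of variables $i$ and $m+j$ to $\pm r\tau$. It lies in $\mathcal G_1$ for large $n$, since $r\to0$. Its likelihood ratio is $L(z_i,\pm z'_j)$, where
$$L(z,z')=(1-r^2)^{-n/2}\exp\frac{2r\,z^{\mathrm T}z'-r^2(\|z\|^2+\|z'\|^2)}{2(1-r^2)}.\tag{A3}$$

Let $\mathcal A$ be the set where $|z^{\mathrm T}z'/n-r|\le\xi r$ and both $\|z\|^2/n$ and $\|z'\|^2/n$ lie in $[1-\xi,1+\xi]$. Its probability under correlation $r$ tends to one, because $nr^2\to\infty$. On $\mathcal A$, for large $n$,
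$$\log L\le\frac{nr^2(1+4\xi)}{2(1-r^2)}\le(1-\delta)\log\gamma_n.$$
Put $H=\gamma_n^{1-\delta}$ and
$$k(z,z')=\tfrac12\big[(L1_{\mathcal A})(z,z')-(L1_{\mathcal A})(z,-z')\big].$$
If $F$ is a PSD surrogate with $R_1(F;\mathcal G_1)=\varepsilon$, its accuracy under the two alternatives gives
$$\mathbb E_0[F_{i,m+j}\,k(z_i,z'_j)]\ge r\tau(1-o(1))-\varepsilon.\tag{A4}$$

**Step 2: Applying Lemma A.1.** The kernel $k$ is odd in each argument. Hence it suffices to bound its bilinear form for odd $f$ and $g$, where the form equals $\mathbb E[f(z)g(z')1_{\mathcal A}]$ under correlation $r$.

Condition on the two norms and the cosine $x$ of the angle between $z$ and $z'$. These determine $1_{\mathcal A}$, and the two directions are then uniform subject to having inner product $x$. On $\mathcal A$ we have $0<x\le r_+:=r(1+\xi)/(1-\xi)$. For large $n$, $r_+^2+1/(n-1)\le r_+$. By (F5) and the Cauchy–Schwarz inequality, we may take $\Lambda=r_+$.

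Next, $|k|\le H$. Since $L$ integrates to one in either argument, $k^2$ integrates to at most $H$ in either argument. The exponential moment bound for independent variables in $[0,H^2]$ gives $B\le C(H+H^2\log m/m)\le CH$. Therefore
$$B\log(2m)/(mr^2)\le C\gamma_n^{-\delta}\log p\to0.$$
Lemma A.1 with $N=1$ and (A4) yield
$$r\tau(1-o(1))-\varepsilon\le\sqrt{(a'+\varepsilon)(b'+\varepsilon)}\;r_+(1+o(1)).$$
We may assume that $\varepsilon\le2\kappa\sqrt{2\log\gamma_n/n}$, so that $\varepsilon\to0$. It follows that
$$\varepsilon\ge r\Big(\tau-\sqrt{a'b'}\,\frac{1+\xi}{1-\xi}-o(1)\Big).$$
Letting $\delta\downarrow0$, $a'\downarrow a$ and $b'\uparrow b$ proves the lower bound.

**Step 3: A decomposition for the upper bound.** We construct a PSD matrix close to $\hat\Sigma$. The construction may use $\Sigma$, because the projection is at least as close. All bounds below are uniform over $\mathcal S$.

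Fix $\eta\in(0,1)$. Write $Z=G\Gamma^{1/2}$ with $G$ standard Gaussian, and put $Y=\sqrt{1-\eta}\,G\Sigma^{1/2}$. Then
$$\hat\Sigma=Y^{\mathrm T}Y/n+\eta\Sigma+\Xi,\tag{A5}$$
where $\Xi$ is $(Z^{\mathrm T}Z-Y^{\mathrm T}Y)/n$ minus its mean. Fix a row $i$. For a unit vector $x$,
$$e_i^{\mathrm T}\Xi x=\langle G^{\mathrm T}G/n-I,\,Q_x\rangle,\qquad Q_x=\Gamma^{1/2}e_ix^{\mathrm T}\Gamma^{1/2}-(1-\eta)\Sigma^{1/2}e_ix^{\mathrm T}\Sigma^{1/2}.$$
In an eigenbasis of $\Sigma$, the entries of $Q_x$ are those of $e_ix^{\mathrm T}$ multiplied by
$$\sqrt{(\lambda+\sigma^2)(\lambda'+\sigma^2)}-(1-\eta)\sqrt{\lambda\lambda'},\qquad\lambda,\lambda'\in[a,b].$$
With $\lambda=\sigma^2\sinh^2u$ and $\lambda'=\sigma^2\sinh^2u'$, this factor is $\sigma^2\cosh(u-u')+\eta\sqrt{\lambda\lambda'}$. The first term is largest at $(\lambda,\lambda')=(a,b)$, where it equals $\kappa$. Hence $\|Q_x\|_F\le\omega:=\kappa+\eta b$.

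**Step 4: Few entries of $\Xi$ are large.** Put
$$t'=(1+\eta)\,\omega\sqrt{2\log\gamma_n/n},\qquad t=t'+n^{-1/2}.$$
Let $\Pi$ project on the span of $\Gamma^{1/2}e_i$ and $\Sigma^{1/2}e_i$, and let $\varepsilon_i=\|\Pi(G^{\mathrm T}G/n-I)\Pi\|_F$. For large $n$, with probability at least $1-p^{-12}$, we have $\varepsilon_i\le C\sqrt{\log p/n}\le\eta$. Since $Q_x=\Pi Q_x$,
$$e_i^{\mathrm T}\Xi x=\langle G^{\mathrm T}G/n-I,\,Q_x\Pi\rangle+n^{-1}\langle G(I-\Pi),\,GQ_x\rangle.$$
Given $G\Pi$, row $i$ of $\Xi$ is therefore a fixed vector of norm at most $\varepsilon_i\omega$, plus a centered Gaussian vector $\zeta$ with covariance at most $(1+\varepsilon_i)\omega^2I/n$.

For a standard normal $g$ and $y\ge0$, we have $\mathbb E(|g|-y)_+^2\le e^{-y^2/2}$. So when $\varepsilon_i\le\eta$, the squared distance from $\zeta$ to $[-t',t']^p$ has conditional mean at most $C(p/n)\gamma_n^{-1-\eta}=C\gamma_n^{-\eta}$. By Gaussian concentration, with probability at least $1-2p^{-12}$ the row is within $C(\gamma_n^{-\eta/2}+\sqrt{\log p/n})$ of this cube. Each entry of magnitude above $t$ contributes at least $1/n$ to the squared distance.

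Consequently, outside an event of probability at most $p^{-10}$, the following hold.

- Every row of $\Xi$ has at most $D=\lceil C(n\gamma_n^{-\eta}+\log p)\rceil$ entries of magnitude above $t$.
- Every submatrix of $Z$ or $Y$ with at most $D$ columns has norm at most $C\sqrt n$.

The second statement follows from (F4) and a union bound, since $D\log p=o(n)$.

**Step 5: The centered excess has small operator norm.** Define
$$\Phi_{ij}=\operatorname{sign}(\Xi_{ij})(|\Xi_{ij}|-t)_+,$$
and let $D_i$ be the diagonal matrix with entries $1\{|\Xi_{ij}|>t\}$, $j\le p$. Apply (F2) to $\Phi$ as a function of $G$. The derivative is linear in an independent copy $(Z',Y')$ of $(Z,Y)$, whose covariance is at most $(2b+\sigma^2)I$. By Jensen's inequality, we may replace $(Z',Y')$ by an array of i.i.d. $N(0,2b+\sigma^2)$ variables.

The coefficient of $Z'_{li}$ in the derivative is $H_{li}=e_iw^{\mathrm T}+we_i^{\mathrm T}$, where $w=D_iZ^{\mathrm T}e_l/n$. Since $H_{li}^2\preceq2(\|w\|^2e_ie_i^{\mathrm T}+ww^{\mathrm T})$,
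$$\sum_{l,i}H_{li}^2\preceq\frac2{n^2}\sum_i\Big(\|ZD_i\|_F^2\,e_ie_i^{\mathrm T}+D_iZ^{\mathrm T}ZD_i\Big).$$
On the event of Step 4, $\|ZD_i\|_F^2\le CnD$ and $D_iZ^{\mathrm T}ZD_i\preceq CnD_i$. Also $\sum_iD_i\preceq DI$, because $\Xi$ is symmetric. So the norm of the sum is at most $CD/n$. Off that event it is at most $4p\|Z\|^2/n^2$, which contributes $O(p^{-3})$ in expectation. The coefficients of $Y'$ satisfy the same bounds. By (F1) and Condition 2,
$$\mathbb E\|\Phi-\mathbb E\Phi\|^2\le C\log p\,\Big(\gamma_n^{-\eta}+\frac{\log p}n\Big)=o(\log^{-2}p).\tag{A6}$$

**Step 6: Conclusion.** When $\|\Phi-\mathbb E\Phi\|\le\eta a$, the matrix $Y^{\mathrm T}Y/n+\eta\Sigma+\Phi-\mathbb E\Phi$ is PSD. By (A5), it differs from $\hat\Sigma$ by $\Xi-\Phi+\mathbb E\Phi$. Since $|\mathbb E\Phi_{ij}|\le\mathbb E|\Xi_{ij}|\le Cn^{-1/2}$, we get $\|\tilde\Sigma-\hat\Sigma\|_{\max}\le t+Cn^{-1/2}$.

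By (A6), the complementary event has probability $o(\log^{-2}p)$. On it we use $\|\tilde\Sigma-\hat\Sigma\|_{\max}\le\|\Sigma-\hat\Sigma\|_{\max}$, whose $L^4$ norm is at most $C\sqrt{\log p/n}$. This event therefore contributes $o(n^{-1/2})$ in $L^2$.

Each entry of $\hat\Sigma-\Sigma$ has $L^2$ norm $O(n^{-1/2})$, so $R_1(\tilde\Sigma;\mathcal S)\le t+Cn^{-1/2}$. Letting $\eta\downarrow0$ completes the proof. ∎

The next lemma shows that the correction in Algorithm 1 is insensitive to the pilot estimate.

**Lemma A.2.** Assume Condition 3. Let $W_0$ be the sample second-moment matrix of $n_2$ standard Gaussian vectors in $\mathbb R^p$. For fixed unit vectors $x,y$ and a fixed symmetric $H$ with $\|H\|\le1/2$,
$$\big\|x^{\mathrm T}\big[\Psi((I+H)W_0(I+H))-\Psi(W_0)\big]y\big\|_{L^2}\le C\big(\|H\|^2+\|H\|/\sqrt n\big).$$
Moreover, $\mathbb E\Psi(W_0)=0$ and $\|x^{\mathrm T}\Psi(W_0)y\|_{L^2}\le C/\sqrt n$.

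**Proof.** The polynomials $\psi_n$ have bounded degree and coefficients, and $\|W_0\|$ has bounded moments of every order. The matrix in brackets is therefore a term $\mathcal L(H)$, linear in $H$, plus a remainder whose operator norm is $O(\|H\|^2)$ in $L^2$.

The gradient of $x^{\mathrm T}\mathcal L(H)y$ in the Gaussian entries has norm at most $\|H\|n^{-1/2}$ times a fixed polynomial in $\|W_0\|$. By (F2), its variance is at most $C\|H\|^2/n$.

The map $H\mapsto\mathbb E\mathcal L(H)$ commutes with orthogonal conjugation and has traceless values. By Schur's lemma, it equals $\beta_n(H-p^{-1}\operatorname{tr}H\,I)$ for a scalar $\beta_n$. To find $\beta_n$, take $H=e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T}$ and differentiate the Gaussian likelihood with covariance $(I+hH)^2$ at $h=0$. The score is $2n_2(W_0)_{12}$. By exchangeability,
$$\beta_n=\frac{2n_2}{p(p-1)}\,\mathbb E\Big[\operatorname{tr}\big(\psi_n(W_0)(W_0-I)\big)-\sum_i\psi_n(W_0)_{ii}(W_0-I)_{ii}\Big].$$
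The trace has mean $O(1)$, by (F4) and $\int\psi_n(\lambda)(\lambda-1)\,d\mu_{p/n_2}=0$. The sum has mean $O(p/\sqrt n)$, by the Cauchy–Schwarz inequality. Thus $\beta_n=O(n^{-1/2})$, which proves the first claim.

The matrix $\mathbb E\Psi(W_0)$ is orthogonally invariant and traceless, hence zero. The last claim follows from (F2) as above. ∎

**Proof of Theorem 2.** All integrals are with respect to $\mu_\gamma$.

**Step 1: Part (a).** A feasible $\varphi$ makes $\varphi\,d\mu_\gamma/\rho$ a probability measure with mean $1+\gamma/\rho$. Since $\mu_\gamma$ has no atom at $\lambda_+$, this requires $1+\gamma/\rho<\lambda_+$. That inequality is equivalent to $\gamma<4\rho^2/(1-\rho)^2=\gamma_2$.

Suppose that $\gamma<\gamma_2$. The ratio $\int\lambda(\lambda-t)_+\big/\int(\lambda-t)_+$ is continuous in $t$. It tends to $1$ as $t\to-\infty$ and to $\lambda_+$ as $t\uparrow\lambda_+$. Hence some $\varphi_*=\alpha(\lambda-t)_+$ with $\alpha>0$ is feasible. For every feasible $\varphi$,
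$$\int\varphi^2\ge2\int\varphi\,\alpha(\lambda-t)-\int\varphi_*^2=\int\varphi_*^2.$$
So $\varphi_*$ is optimal.

Write $\varphi=\lambda-1+\rho+\psi$. The two constraints become $\int\psi=\int\lambda\psi=0$, and the objective becomes $1+\gamma^{-1}\int\psi^2$. Thus $V(\gamma)=1$ exactly when $\lambda\ge1-\rho$ on the support of $\mu_\gamma$, that is, when $\gamma\le\gamma_1$.

**Step 2: Part (b).** Assume that $\operatorname{Infl}(F)<\infty$. Let $\mathbb P_0$ correspond to $\Sigma=(a+n^{-1/2})I$. Put $\tau=a+n^{-1/2}+\sigma^2$, $\bar F=F/\tau$ and $W_0=Z^{\mathrm T}Z/(n\tau)$.

For a small fixed $h>0$, set $r=h/\sqrt n$ and change $\Sigma_{ij}=\Sigma_{ji}$ to $\tau r$, where $i\ne j$. The new matrix lies in $\mathcal G_1$ for large $n$. Its likelihood ratio $L$ is given by (A3), and its Hermite expansion shows that
$$\mathbb E_0\big(L-1-rn(W_0)_{ij}\big)^2=(1-r^2)^{-n}-1-nr^2=O(h^4).$$
Asymptotic unbiasedness and $\mathbb E_0\bar F_{ij}^2=O(1/n)$ then give
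$$r+o(n^{-1/2})=\mathbb E_0[\bar F_{ij}(L-1)]=rn\,\mathbb E_0[\bar F_{ij}(W_0)_{ij}]+O(h^2n^{-1/2}).$$
Since $h$ is arbitrary, $n\,\mathbb E_0[\bar F_{ij}(W_0)_{ij}]\to1$ uniformly in $i\neq j$. The diagonal entries of $\bar F$ and $W_0$ converge in $L^2$ to $\rho$ and $1$. Therefore
$$p^{-1}\mathbb E_0\operatorname{tr}\bar F\to\rho,\qquad p^{-1}\mathbb E_0\langle\bar F,W_0\rangle\to\rho+\gamma,$$
$$\limsup p^{-1}\mathbb E_0\|\bar F\|_F^2\le\rho^2+\gamma\operatorname{Infl}(F).$$

Let $M$ be symmetric with positive part $M_+$. Since $\bar F\succeq0$, we have $\|\bar F\|_F^2\ge2\langle\bar F,M\rangle-\|M_+\|_F^2$. Taking $M=\alpha(W_0-tI)$ with $\alpha>0$ gives
$$\rho^2+\gamma\operatorname{Infl}(F)\ge2\alpha(\rho+\gamma-t\rho)-\alpha^2\int(\lambda-t)_+^2.\tag{A7}$$
If $\gamma<\gamma_2$, the values of $\alpha$ and $t$ from Step 1 make the right side equal to $\int\varphi_*^2=\rho^2+\gamma V(\gamma)$.

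If $\gamma\ge\gamma_2$, then $\rho+\gamma-t\rho\ge\rho(\lambda_+-t)$. For $t<\lambda_+$, maximizing over $\alpha$ makes the right side of (A7) at least $\rho^2/\mu_\gamma((t,\lambda_+])$. This diverges as $t\uparrow\lambda_+$, contradicting $\operatorname{Infl}(F)<\infty$.

**Step 3: Choice of $\psi$.** Let $\gamma<\gamma_2$. By Step 1, some nonnegative continuous function has integral $\rho$ and first moment larger than $\rho+\gamma$. Mixing it with the constant $\rho$ gives a strictly positive continuous feasible function. Mix $\varphi_*$ with a small proportion of this function. Then approximate the result uniformly on $[0,\lambda_+]$ by a polynomial, and restore the two constraints by adding a small affine function. Subtracting $\lambda-1+\rho$ gives an admissible $\psi$ with $V_\psi\le V(\gamma)+\eta$. The coefficients of $\psi_n$ converge to those of $\psi$.

**Step 4: The pilot and positivity.** We have $\|\Sigma^0-\Sigma\|_{\max}\le2\|\hat\Sigma^{(1)}-\Sigma\|_{\max}$. The rows of $\Sigma^{-1}$ and $(\Sigma^0)^{-1}$ have $\ell_1$ norm at most $\sqrt{K+1}/a$. Their difference equals $(\Sigma^0)^{-1}(\Sigma-\Sigma^0)\Sigma^{-1}$ up to sign, and has at most $2K+1$ nonzero entries per row. Since both spectra lie in $[a,b]$, it follows that
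$$\|P-\Gamma\|\le C\|\hat\Sigma^{(1)}-\Sigma\|_{\max}.$$
Define $H$ by $I+H=(P^{-1/2}\Gamma P^{-1/2})^{1/2}$. By Bernstein's inequality, $\|H\|\le n^{-2/5}$ outside an event of probability $O(n^{-10})$.

Given the pilot, $W=(I+H)W_0(I+H)$ with $W_0$ as in Lemma A.2. Since $P\succeq(a+\sigma^2)I$,
$$P^{-1/2}F^0P^{-1/2}\succeq W-(1-\rho)I+\psi_n(W)-p^{-1}\operatorname{tr}\psi_n(W)\,I.$$
By (F4), the spectrum of $W$ lies in any fixed neighborhood of $\operatorname{supp}\mu_\gamma$ with probability $1-O(n^{-10})$. The variable $p^{-1}\operatorname{tr}\psi_n(W_0)$ is a Gaussian polynomial of bounded degree. It has mean $O(1/n)$ by (F4), and variance $O(1/n)$ by (F2). By hypercontractivity, it is smaller in magnitude than any fixed constant with probability $1-O(n^{-10})$. The same then holds with $W$ in place of $W_0$.

The strict inequality in Eq. (3) now shows that $F^0\succeq0$ with probability $1-O(n^{-10})$. Since $\|F^0\|$ has bounded moments, all exceptional events contribute $o(n^{-1/2})$ to the $L^2$ error of an entry.

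**Step 5: The limit law.** Put $x=(I+H)P^{1/2}e_i$ and $y=(I+H)P^{1/2}e_j$. Then $\|x\|^2=\Gamma_{ii}$, $\|y\|^2=\Gamma_{jj}$, $x^{\mathrm T}y=\Gamma_{ij}$, and $S_{ij}=x^{\mathrm T}W_0y$. The vectors $x,y$ differ from $P^{1/2}e_i,P^{1/2}e_j$ by $O(\|H\|)$. Both parts of Lemma A.2 give, uniformly in $\Sigma,i,j$,
$$\big\|F^\psi_{ij}-\Sigma_{ij}-x^{\mathrm T}Ty\big\|_{L^2}=o(n^{-1/2}),\qquad T=W_0-p^{-1}\operatorname{tr}W_0\,I+\Psi(W_0).$$
Here we also used $\|p^{-1}\operatorname{tr}W_0-1\|_{L^2}=O(1/n)$.

The matrix $T$ is traceless, orthogonally invariant in law, and independent of the pilot. Hence $x^{\mathrm T}Ty$ has mean zero and
$$\mathbb E(x^{\mathrm T}Ty)^2=\frac{\mathbb E\operatorname{tr}T^2}{(p-1)(p+2)}\Big(\Gamma_{ii}\Gamma_{jj}+(1-2/p)\Gamma_{ij}^2\Big).$$
Moreover, $p^{-1}\operatorname{tr}T^2\to\int(\lambda-1+\psi)^2=\gamma V_\psi$ in $L^1$. This proves asymptotic unbiasedness and $\operatorname{Infl}(F^\psi)=V_\psi$.

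For normality, condition on the pilot and on the eigenvalues $t_1,\dots,t_p$ of $T$. Let $\nu_1,\nu_2$ be the two possibly nonzero eigenvalues of $(xy^{\mathrm T}+yx^{\mathrm T})/2$. A uniform orthonormal pair can be written as $G(G^{\mathrm T}G)^{-1/2}$, where $G$ is a $p\times2$ standard Gaussian matrix and $G^{\mathrm T}G/p\to I$. So $\sqrt p\,x^{\mathrm T}Ty$ has the law of
$$p^{-1/2}\sum_lt_l(\nu_1G_{l1}^2+\nu_2G_{l2}^2)+o_{\mathbb P}(1).$$
The $t_l$ sum to zero, $\max_l|t_l|$ is bounded in probability, and $p^{-1}\sum t_l^2\to\gamma V_\psi$. Lyapunov's theorem therefore applies along every sequence of $(\Sigma,i,j)$. This proves part (c). ∎

**Proof of Theorem 3.**

**Step 1: A prior on pairs of blocks.** For part (a), replace $s$ by $\min(s,n)$. This leaves $r_n$ unchanged and does not increase the risk. Put
$$d=\lceil p^{\delta/6}\rceil,\quad N=sd,\quad m=\lfloor p/(2N)\rfloor,\quad q=8/\delta,\quad\theta=c_0r_n,$$
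where $c_0>0$ is a small constant. Form two groups of $m$ disjoint blocks, each with $N$ variables. Let $z_i$ and $z'_j$ be the observed data in these blocks. The null law $\mathbb P_0$ has $\Sigma=I$.

Draw $v\in\mathbb R^N$ as follows. Split the coordinates into $s$ sets of size $d$. Independently in each set, give one uniformly chosen coordinate the value $\pm s^{-1/2}$ with a random sign. Then $\mathbb Ev=0$ and $\mathbb Evv^{\mathrm T}=I/N$.

Place $v$ in block $i$ of the first group and an independent copy $v'$ in block $j$ of the second. The alternative is
$$\Sigma=I+\theta(vv'^{\mathrm T}+v'v^{\mathrm T}),$$
which lies in $\mathcal G_{2s-1}$ for small $c_0$. Let $L_{v,v'}(z_i,z'_j)$ be its observed-data likelihood ratio, and define
$$k(z,z')=\mathbb E_{v,v'}\big[L_{v,v'}(z,z')\,vv'^{\mathrm T}\big].$$
Since $v^{\mathrm T}\Sigma v'=\theta$, a PSD surrogate with risk $\varepsilon$ satisfies
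$$\mathbb E_0\langle F_{[ij]},k(z_i,z'_j)\rangle\ge\theta-\varepsilon.\tag{A8}$$

**Step 2: The operator norm.** Under every alternative, each clean block $x$ is standard Gaussian, and the cross-covariance of the two blocks has norm $\theta$. For a scalar function $f$ of the observed block, put $\bar f(x)=\mathbb E[f(z)\mid x]$.

The variables $\mathbb E(x_l\mid z_l)$, indexed by the entries of the block, are orthogonal with variance $\rho_0$. Bessel's inequality gives
$$\|\Pi_1\bar f\|_{L^2}^2=\sum_l\big(\mathbb E[f(z)\,\mathbb E(x_l\mid z_l)]\big)^2\le\rho_0\|f\|_{L^2}^2.$$
By (F3), under every alternative,
$$|\operatorname{Cov}(f(z),g(z'))|\le(\rho_0\theta+\theta^2)\|f\|_{L^2}\|g\|_{L^2}.$$
For vector-valued $f$ and $g$, apply this to $v^{\mathrm T}f$ and $v'^{\mathrm T}g$, and average over $v,v'$. The product of the means averages to zero, and $\mathbb E_v\|v^{\mathrm T}f\|_{L^2}^2=\|f\|_{L^2}^2/N$. So we may take $\Lambda=(\rho_0\theta+\theta^2)/N$ in Lemma A.1.

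**Step 3: Moments of the kernel.** Let $k^\circ_\theta$ be the corresponding kernel for clean data. Then $k$ is a conditional expectation of $k^\circ_\theta$ under $\mathbb P_0$. Put $\vartheta=(q-1)\theta$, which is at most $1/2$ for small $c_0$. The Ornstein–Uhlenbeck operator in (F3) maps $k^\circ_\vartheta$ to $k^\circ_\theta$. Jensen's inequality and (F3) give
$$(\mathbb E_0\|k\|_F^q)^{2/q}\le\mathbb E_0\|k^\circ_\vartheta\|_F^2=\mathbb E\big[tt'(1-\vartheta^2tt')^{-n}\big].$$
Here $t$ and $t'$ are independent, each distributed as the inner product of two independent copies of $v$. The equality uses the Gaussian identity
$$\mathbb E_0L_\Sigma L_{\Sigma'}=\det\big(I-(\Sigma-I)(\Sigma'-I)\big)^{-n/2}.$$

For $|y|\le1/2$, we have $|(1-y)^{-n}-1|\le2n|y|e^{2n|y|}$. Using also $\mathbb Ett'=0$ and $2|tt'|\le t^2+t'^2$, we obtain
$$\mathbb E_0\|k^\circ_\vartheta\|_F^2\le2n\vartheta^2\big(\mathbb E\,t^2e^{n\vartheta^2t^2}\big)^2.$$
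The variable $st$ is a sum of $s$ independent symmetric variables $\chi\in\{0,\pm1\}$ with $\mathbb P(\chi\ne0)=1/d$. Since $\mathbb Ee^{\chi^2\log d}\le2$, the variable $t$ is sub-Gaussian with variance proxy $C/(s\log d)$. Also $n\vartheta^2\le(6/\delta)q^2c_0^2\,s\log d$. For small $c_0$, this gives $\mathbb E\,t^2e^{n\vartheta^2t^2}\le C/s$. Therefore
$$B\le2m^{2/q}(\mathbb E_0\|k\|_F^q)^{2/q}\le Cp^{2/q}n\theta^2/s^2.$$

**Step 4: The lower bound.** Lemma A.1 with $A_1=A_2=1+\varepsilon$, together with (A8), gives
$$\theta-\varepsilon\le(1+\varepsilon)\,\theta\Big(\rho_0+\theta+Cd^{3/2}p^{1/q}\sqrt{ns\log p/p}\Big).$$
The last term in parentheses is $O(p^{-\delta/8}\sqrt{\log p})$. If $c_0\le(1-\rho_0)/4$, the sum in parentheses is at most $(1+\rho_0)/2$ for large $n$. Hence $\varepsilon\ge(1-\rho_0)\theta/4$, which proves part (a).

**Step 5: The upper bounds.** Under Condition 5, a row $z$ of $Z$ is a sub-Gaussian vector with bounded norm. In the multiplicative case this follows by conditioning on the errors. For unit vectors $u,v$, both $(u^{\mathrm T}z)(v^{\mathrm T}z)$ and $\sum_iu_iv_iz_i^2$ have bounded sub-exponential norm. So $u^{\mathrm T}(\hat\Sigma-\Sigma)v$ is an average of $n$ i.i.d. centered variables with bounded sub-exponential norm. This gives $R_s(\hat\Sigma;\mathcal S)\le Cn^{-1/2}$.

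Let $\|M\|_{(s)}$ be the maximum of $|u^{\mathrm T}Mv|$ over $s$-sparse unit vectors. Suppose that $s\log p\le n$. Bernstein's inequality, with a union bound over supports and $1/4$-nets, gives
$$\mathbb E\|\hat\Sigma-\Sigma\|_{(s)}^2\le Cs\log p/n.$$
A PSD matrix nearest to $\hat\Sigma$ in this norm has at most twice the error of $\hat\Sigma$. If $s\log p>n$, take $F=I$. This proves part (b). ∎
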